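# The price of few labels in overlapping correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Overlapping correlation clustering describes each of $n$ objects by a set of labels, so that similarities between label sets reproduce given similarities between objects. We study how much the optimal cost can grow, in the worst case, when the supply of labels is limited. For the set-intersection function, Bonchi, Gionis and Ukkonen showed that $\Theta(n^2)$ labels are as good as an unlimited supply. We prove that with $k$ labels the worst-case increase is $(\frac29+o(1))\,n^3/k$ whenever $n\ll k\ll n^2/\log n$. This is an asymptotically sharp version, with errors allowed, of the Erdős–Goodman–Pósa theorem on clique covers. The order $n^3/k$ holds for all $n\le k\le n^2/5$, but the constant is at most $1/9$ when $n^2\log\log n/\log n\ll k\ll n^2$. With $p\le n/2$ labels per object, the increase per object is exponential in $n/p$ until it becomes linear in $n$. For the Jaccard coefficient, the increase is $\Theta(n^2/\log^2k)$ for $2\le k\le 2^{n/7}$.

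**Keywords** Overlapping clustering · Correlation clustering · Clique covers · Jaccard coefficient · Lower bounds

## 1 Introduction

A person may belong to several communities, and a document may treat several topics. Bonchi, Gionis and Ukkonen [6] model such data by extending correlation clustering [4]: every object receives a set of labels, and a labeling is charged for the difference between the similarity of two objects and that of their label sets. Label sets are compared either by the set-intersection indicator or by the Jaccard coefficient.

The user of this model has to decide how many labels to allow. For set intersection, Proposition 1 of [6] shows that $\Theta(n^2)$ labels attain the best possible cost, and Proposition 2 characterizes the number needed for zero cost. The authors point out that the question of real interest is the error attainable with a *given* number of labels. We answer this question in the worst case. We call the largest possible increase of the optimal cost the *price* of a limit on the labels.

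Our results, for large $n$, are as follows.

- For set intersection, a simple algorithm shows that the price of $k$ labels is at most $(\frac29+o(1))n^3/k$ when $n\ll k\ll n^2$ (Sect. 3.1).
- Our main result is a matching lower bound, including the constant $2/9$, for $n\ll k\ll n^2/\log n$. It holds for binary similarities and for every labeling, however it is computed (Sect. 4).
- The upper end of this range is best possible up to a factor of order $\log\log n$. For $n^2\log\log n/\log n\ll k\ll n^2$ the constant is at most $1/9$ (Sect. 3.2). The order remains $\Theta(n^3/k)$ throughout $n\le k\le n^2/5$ (Sect. 5.1).
- For set intersection, the price of $p\le n/2$ labels per object is $n\cdot\min\{n,2^{\Theta(n/p)}\}$, up to constant factors (Sect. 5.2).
- For the Jaccard coefficient and fractional similarities, the price of $k$ labels is $\Theta(n^2/\log^2k)$ for $2\le k\le2^{n/7}$, whether the limit is global or per object (Sect. 6).

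Earlier work is discussed in Sect. 7, and open questions in Sect. 8.

## 2 Problem definition

Let $V$ be a set of $n$ objects, with a similarity $s(u,v)\in[0,1]$ for each unordered pair of distinct objects. A *labeling* $\ell$ assigns a finite non-empty set of labels to each object. The objects carrying a given label form a *cluster*. As in [6], the cost is

$$C_H(\ell)=\sum_{\{u,v\}}\bigl|H(\ell(u),\ell(v))-s(u,v)\bigr|,$$

where each pair is counted once. The function $H$ is either the Jaccard coefficient $J(X,Y)=|X\cap Y|/|X\cup Y|$ or the indicator $I(X,Y)$ of $X\cap Y\neq\emptyset$.

### 2.1 The price of a constraint

**Problem 1 (PRICE-OF-LABELS)** Let $\mathrm{opt}(s)$ be the infimum of $C_H$ over all labelings. Determine

$$\Delta_H(n,k)=\sup_s\Bigl(\min_\ell C_H(\ell)-\mathrm{opt}(s)\Bigr),$$

where $\ell$ uses at most $k$ labels in total. Determine also $\Lambda_H(n,p)$, defined in the same way under the sole constraint that $|\ell(v)|\le p$ for all $v$.

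Clearly $\Lambda_H(n,k)\le\Delta_H(n,k)$.

For $H=I$ this is a question about graphs. Given a graph $G$ on $V$, a *mistake* of $\ell$ is an edge whose endpoints share no label, or a non-edge whose endpoints share one.

**Lemma 1** *The price $\Delta_I(n,k)$ is the maximum, over graphs $G$ on $V$, of the least number of mistakes of a labeling with at most $k$ labels. The analogous statement holds for $\Lambda_I(n,p)$.*

*Proof* Given $s$, let $G$ consist of the pairs with $s(u,v)\ge1/2$. The cost of a labeling is $\sum\min\{s,1-s\}$, plus $|2s(u,v)-1|$ for each mistake $uv$. One label per edge and one per vertex avoid all mistakes, so the first term is $\mathrm{opt}(s)$. Each mistake adds at most 1, with equality for binary $s$. □

### 2.2 Notation

We write $f\ll g$ for $f=o(g)$ as $n\to\infty$, and $\log$ for the base-2 logarithm. Throughout,

$$d=n^2/k,$$

so that $n^3/k=nd$. Besides the Chernoff–Hoeffding bounds, we use the standard estimate that, for reals $0<a\le N$, a set of at most $N$ elements has at most

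$$(eN/a)^a \tag{1}$$

subsets of size at most $a$.

## 3 Algorithms for set intersection

### 3.1 Groups of growing size

Suppose that we accept all mistakes inside a group of vertices. Then one label covers every edge between this group and a given outside vertex. If the groups are ordered, each group needs such labels only for the vertices that precede it. Early groups are therefore cheap, and it pays to make them small.

**Algorithm 1** `GrowingGroups`$(G,m)$

1. Set $x_j=\lfloor nj^2/m^2\rfloor$ for $j=0,\dots,m$.
2. Split $V$ arbitrarily into groups $K_1,\dots,K_m$ with $|K_j|=x_j-x_{j-1}$.
3. For each $j$, give a new label to all of $K_j$.
4. For each $j$ and each $v\in K_1\cup\dots\cup K_{j-1}$, give a new label to $v$ and to its neighbors in $K_j$.

**Theorem 1** *Let $2\le n\le k$ and $m=\lfloor3k/(n+3)\rfloor$. Then*

$$\Delta_I(n,k)\le\frac{2n^2}{3m}+\frac n2 .$$

*This bound is $O(n^3/k)$ for $n\le k\le n^2$, and it is $(\frac29+o(1))n^3/k$ for $n\ll k\ll n^2$.*

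*Proof* Algorithm 1 uses at most $m+\sum_{j<m}x_j\le m+nm/3\le k$ labels. Its only mistakes are the non-edges inside groups. Put $a_j=n(2j-1)/m^2$. Then $|K_j|\le a_j+1$, while $\sum a_j=n$ and $\sum a_j^2\le4n^2/(3m)$. The number of mistakes is at most $\sum a_j(a_j+1)/2$, which gives the bound. □

### 3.2 A saving when groups are small

Algorithm 1 chooses its groups without looking at the input. When the groups are very small, a careful choice halves the bound.

**Proposition 1** *If $n^2\log\log n/\log n\ll k\ll n^2$, then $\Delta_I(n,k)\le(\frac19+o(1))n^3/k$.*

*Proof* Let $b=\lceil d\rceil$. By the Kővári–Sós–Turán theorem [11], a graph on at most $n$ vertices with no subgraph $K_{b,b}$ has at most $z=\lceil n^{2-1/b}+bn\rceil$ edges. Since $1\ll d\ll\log n/\log\log n$, we have $n^{1/b}\gg d$, and so $z+n=o(k)$.

Take the group sizes used in Theorem 1 for $k-z-n$ labels. They are at most $2n/m+1=(\frac23+o(1))d\le b$. Choose the groups in the order $K_m,K_{m-1},\dots$, requiring a group of size $g$ to contain a subgraph $K_{\lfloor g/2\rfloor,\lceil g/2\rceil}$ of $G$. At most half of the pairs in such a group are non-edges.

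If at some point no such group is available, the set $R$ of remaining vertices contains no $K_{b,b}$. In that case give a new label to each vertex of $R$ and to each edge inside $R$, and regard $R$ as preceding all chosen groups. Now apply Steps 3 and 4 to the chosen groups. We use at most $k$ labels and make at most $\frac12(\frac29+o(1))n^3/k$ mistakes. □

## 4 A matching lower bound

In this section $n\ll k\ll n^2/\log n$, that is, $\log n\ll d\ll n$.

We construct a graph on which every good labeling must resemble Algorithm 1. After a small set of edges is discarded, each cluster covers only a star. The size of this star is limited by the number of mistakes at its leaves. The constant $2/9$ then comes from the Cauchy–Schwarz inequality.

### 4.1 The hard instance

Fix $0<\varepsilon\le1/20$ and set

$$t=\lceil\varepsilon^{-2}\rceil,\qquad q=\varepsilon^6,\qquad\gamma=\varepsilon^2q.$$

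Implicit constants in this section may depend on $\varepsilon$. Split $V$ into parts $V_1,\dots,V_t$ whose sizes differ by at most one. Let $G$ have no edges inside parts, and let each pair from different parts be an edge independently with probability $q$.

For a second graph $M$ on $V$, which will be the graph of mistakes, let $N[v]$ consist of $v$ and its neighbors **in $M$**. Call a set $X$ *$M$-small* if $|X|\le\gamma d$, every $v\in X$ has $|N[v]|\le d/\varepsilon$, and every $X\cap V_i$ is a clique of $M$.

**Lemma 2** *There is $r=O(\log(n/d))$ such that, with probability $1-o(1)$, the graph $G$ has the following properties.*

*(a) Every $S\subseteq V$ spans at least $q|S|^2/2-\gamma n^2$ edges.*

*(b) For every $U\subseteq V$ with $|U|\ge\gamma d$ there is a set $B(U)$ of at most $r$ vertices such that each vertex outside $B(U)$ has at most $(1+\varepsilon)q|U|$ neighbors in $U$, and any two distinct vertices outside $B(U)$ have at most $2q^2|U|$ common neighbors in $U$.*

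*(c) Let $M$ be any graph with at most $nd$ edges, and take any $k$ or fewer $M$-small sets. Let $P$ consist of the pairs that lie inside one of these sets and are not edges of $M$. If all pairs in $P$ are edges of $G$, then $|P|<3\gamma n^2$.*

*Proof* (a) At most $n^2/(2t)+O(n)$ pairs lie inside parts. Thus the expected number of edges in $S$ is at least $q|S|^2/2-\gamma n^2/2-O(n)$. The property fails for a given $S$ with probability $e^{-\Omega(n^2)}$, and there are $2^n$ sets.

(b) Call a vertex, or a pair of vertices, an *obstruction* for $U$ if it violates the corresponding bound. Let $\rho=\lceil K\ln(n/d)\rceil$, with the constant $K$ chosen below. We show that no $U$ has $\rho$ disjoint obstructions. The union of a maximal family of disjoint obstructions then serves as $B(U)$, with $r=2\rho$.

Fix $U$ of size $u\ge\gamma d$, and fix $\rho$ disjoint vertices or pairs, with union $R$. We have $|R|=O(\log n)=o(u)$. If they are all obstructions, then in $U\setminus R$ each of the vertices has more than $(1+\varepsilon/2)qu$ neighbors, and each of the pairs has more than $\frac32q^2u$ common neighbors. These $\rho$ events depend on disjoint sets of edges. Each has probability at most $e^{-cu}$, for some $c=c(\varepsilon)>0$. The probability of failure is therefore at most

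$$\sum_{u\ge\gamma d}(en/u)^u\,n^{2\rho}\,e^{-c\rho u}.$$

Take $K=6/c$. For large $n$ we have $en/u\le(n/d)^2\le e^{c\rho/3}$. Since $d\gg\log n$, we also have $n^2\le e^{cu/3}$. The sum is at most $\sum_{u\ge\gamma d}e^{-c\rho u/3}=o(1)$.

(c) By Eq. (1) there are at most $(en/d)^{nd}=e^{o(n^2)}$ graphs $M$. Fix one. To specify an $M$-small set $X$, choose a vertex $v$ in each non-empty $X\cap V_i$. Then $X$ lies in the union of their sets $N[v]$, which has at most $td/\varepsilon$ elements. The number of $M$-small sets is thus at most

$$(n+1)^t\Bigl(\frac{et}{\varepsilon\gamma}\Bigr)^{\gamma d}\le(n+1)^tq^{-2\gamma d},$$

where we used $et\varepsilon^3\le1$. Since $k\log n=o(n^2)$ and $kd=n^2$, there are at most $e^{o(n^2)}q^{-2\gamma n^2}$ choices of $M$ and $k$ possibly empty sets. Each choice determines $P$. If $|P|\ge3\gamma n^2$, all its pairs are edges with probability at most $q^{3\gamma n^2}$. A union bound finishes the proof. □

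### 4.2 Every cluster covers one star

Fix a graph $G$ with these properties, with $n$ large. Fix a labeling with at most $k$ labels and $E\le nd$ mistakes, and let $M$ be the graph of its mistakes. We repeatedly use the following fact: *a pair inside a cluster is an edge of exactly one of $G$ and $M$.*

Define

$$h(v)=\max\{|N[v]|,\lceil\varepsilon d\rceil\},\qquad W=\{v:h(v)\le d/\varepsilon\}.$$

Then

$$\sum_{v\in V}h(v)\le2E+2\varepsilon nd,\qquad\text{and hence}\qquad|W|\ge(1-3\varepsilon)n. \tag{2}$$

Give each edge $uv$ of the induced subgraph $G[W]$ the *weight* $1/\max\{h(u),h(v)\}$.

**Lemma 3** *The total weight of $G[W]$ is at most $(1+9\varepsilon)qk$.*

*Proof* Restrict all clusters to $W$. For each $x\in W$, fix a set $U_x\supseteq N[x]$ of exactly $h(x)$ vertices. Property (b) applies to $U_x$, because $h(x)\ge\gamma d$.

Call $u,v\in W$, possibly equal, *close* if $|N[u]\cap N[v]\cap W|\ge\varepsilon\gamma d$. For a given $u$, there are at most $(d/\varepsilon)^2$ pairs $(y,v)$ with $y\in N[u]\cap W$ and $v\in N[y]$. So each vertex is close to $O(d)$ vertices.

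For a cluster $C$, let $Z(C)=C$ if $|C|\le\gamma d$, and let $Z(C)=C\cap B(C)$ otherwise. The set $Z(C)$ is $M$-small, because $r\le\gamma d$ and $G$ has no edges inside parts. Call the vertices of $C\setminus Z(C)$ *inner* vertices of $C$. For $u\in C$, the set $C\setminus N[u]$ is exactly the set of $G$-neighbors of $u$ in $C$. Hence property (b) gives

$$|C\setminus N[u]|\le\varepsilon|C|\qquad\text{for every inner vertex }u. \tag{3}$$

In particular, any two inner vertices of $C$, equal or not, are close.

*Discarding edges.* Discard an edge of $G[W]$ if

1. it is a mistake;
2. it lies inside some $Z(C)$;
3. its endpoints are close; or
4. for some $x\in W$, one endpoint is close to $x$ and the other is in $B(U_x)$.

There are $O(nd)$ edges of the first and third kinds, and $O(ndr)$ of the fourth. Both quantities are $o(n^2)$, since $d\log(n/d)=o(n)$. By property (c), there are fewer than $3\gamma n^2$ edges of the second kind. Every weight is at most $1/(\varepsilon d)$, so the discarded weight is at most

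$$4\gamma n^2/(\varepsilon d)=4\varepsilon qk.$$

Every surviving edge lies inside a cluster. It remains to show that the surviving edges inside one cluster $C$ weigh at most $(1+5\varepsilon)q$.

*The surviving edges form a star.* Assume that $C$ contains a surviving edge. Then $|C|>\gamma d$, and every surviving edge in $C$ has an inner endpoint. Let $x$ be an inner vertex with the smallest value of $h$.

Consider a surviving edge $uv$ in $C$ with $u$ inner, and call $v$ a *hub*. Since $u$ and $v$ are not close, Eq. (3) gives

$$|C\cap N[v]|<\varepsilon\gamma d+\varepsilon|C|\le2\varepsilon|C|.$$

Thus a hub is adjacent in $G$ to all but $2\varepsilon|C|$ vertices of $C$. Also $v\notin B(U_x)$, because $u$ is close to $x$ and the edge was not discarded.

By Eq. (3), the set $U_x$ contains all but $\varepsilon|C|$ vertices of $C$. Two distinct hubs would therefore have at least $(1-5\varepsilon)|C|\ge\frac34\varepsilon^8d$ common $G$-neighbors in $U_x$. Property (b) allows at most $2q^2d/\varepsilon=2\varepsilon^{11}d$, which is smaller. So there is only one hub.

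*The weight of the star.* The hub has at least $(1-3\varepsilon)|C|$ neighbors in $U_x$, and by property (b) it has at most $(1+\varepsilon)qh(x)$. Each surviving edge joins it to an inner vertex, and so weighs at most $1/h(x)$. The star weighs at most

$$\frac{|C|}{h(x)}\le\frac{1+\varepsilon}{1-3\varepsilon}\,q\le(1+5\varepsilon)q.\qquad\square$$

### 4.3 The constant

**Theorem 2** *If $n\ll k\ll n^2/\log n$, then*

$$\Delta_I(n,k)=\Bigl(\frac29+o(1)\Bigr)\frac{n^3}{k}.$$

*Proof* The upper bound is Theorem 1. For the lower bound, take $G$ as above and any labeling with at most $k$ labels and $E$ mistakes. We may assume $E\le nd$.

List $W$ as $v_1,\dots,v_{n'}$ so that $h_i=h(v_i)$ is non-decreasing, and set $1/h_{n'+1}=0$. Let $e_i$ be the number of edges of $G$ among $v_1,\dots,v_i$. The total weight of $G[W]$ is

$$\sum_{i=1}^{n'}\frac{e_i-e_{i-1}}{h_i}=\sum_{i=1}^{n'}e_i\Bigl(\frac1{h_i}-\frac1{h_{i+1}}\Bigr)\ge q\sum_{i=1}^{n'}\frac{i-\frac12}{h_i}-\frac{\gamma n^2}{h_1},$$

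where we substituted $e_i\ge qi^2/2-\gamma n^2$ from property (a). Since $\gamma n^2/h_1\le\varepsilon qk$, Lemma 3 yields

$$\sum_{i=1}^{n'}\frac{i-\frac12}{h_i}\le(1+10\varepsilon)k.$$

By the Cauchy–Schwarz inequality and the concavity of the square root,

$$\Bigl(\sum_ih_i\Bigr)\Bigl(\sum_i\frac{i-\frac12}{h_i}\Bigr)\ge\Bigl(\sum_i\sqrt{i-\tfrac12}\Bigr)^2\ge\Bigl(\int_0^{n'}\!\sqrt y\,dy\Bigr)^2=\frac49(n')^3.$$

Together with Eq. (2), this gives

$$E\ge\Bigl(\frac29\cdot\frac{(1-3\varepsilon)^3}{1+10\varepsilon}-\varepsilon\Bigr)\frac{n^3}{k}.$$

The theorem follows from Lemma 1, since $\varepsilon$ can be arbitrarily small. □

## 5 Other budgets for set intersection

A counting argument loses constant factors, but it covers a wider range of $k$ and also handles the limit per object.

Fix disjoint sets $A,B\subseteq V$ of size $\lfloor n/2\rfloor$, and a real number $1\le h\le n/10$. Given a graph $M$, call a vertex *light* if it has fewer than $h$ neighbors in $M$. A *patch* is a set consisting of a light $a\in A$, a light $b\in B$, and some of their neighbors in $M$.

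Consider a graph all of whose edges join $A$ to $B$, and a labeling of it with mistake graph $M$. Restrict the clusters to the light vertices of $A\cup B$, and keep the distinct sets that meet both $A$ and $B$. These sets are patches, since two vertices on the same side that share a label form a mistake. We call them the *patch family* of the labeling.

**Lemma 4** *Let $n$ be large. Suppose that each bipartite graph between $A$ and $B$ is assigned a labeling with at most $hn/50$ mistakes. Then, for some $M$, the labelings with mistake graph $M$ have at least $2^{n^2/5}$ different patch families.*

*Proof* A mistake graph has at most $n^2/500$ edges. By Eq. (1) there are at most $(250e)^{n^2/500}\le2^{n^2/50}$ such graphs. At most $n/25$ vertices are not light, and they lie in at most $n^2/50$ pairs between $A$ and $B$. The input graph is determined by $M$, by its edges among these pairs, and by the patch family. There are $2^{\lfloor n/2\rfloor^2}$ inputs, and $\frac14-\frac1{25}>\frac15$. □

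### 5.1 The global constraint

**Theorem 3** *For large $n$ and $n\le k\le n^2/5$, we have $\Delta_I(n,k)\ge n^3/(2500k)$. Hence $\Delta_I(n,k)=\Theta(n^3/k)$ in this range.*

*Proof* Suppose first that $d\ge100$, and take $h=d/20$. For each $M$ there are at most $n^24^h$ patches. By Eq. (1), the number of families of at most $k$ patches is at most

$$(ed\,4^h)^k=2^{k(\log(ed)+d/10)}<2^{n^2/5}.$$

By Lemma 4, some graph requires more than $hn/50=nd/1000$ mistakes.

For $5\le d<100$, take the complete bipartite graph between $A$ and $B$. A labeling with $E$ mistakes leaves at least $\lfloor n/2\rfloor^2-En$ edges with no mistake at either endpoint. No cluster contains two of these edges. Thus $k\ge\lfloor n/2\rfloor^2-En$, which gives $E\ge n/25\ge nd/2500$. □

### 5.2 The local constraint

**Theorem 4** *For large $n$ and $1\le p\le n/2$,*

$$\frac n{50}\min\Bigl\{\frac n{10},\,2^{n/(11p)}\Bigr\}\le\Lambda_I(n,p)\le n\min\{n,\,2^{5n/p}\}.$$

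*Proof* For the lower bound, let $h=\min\{n/10,2^{n/(11p)}\}$. Suppose that $h\ge6$. For any $M$, summing over patches $X$ gives

$$\sum_Xh^{-|X|}\le\frac{n^2}{4h^2}\Bigl(1+\frac1h\Bigr)^{2h}\le\frac{e^2n^2}{144}.$$

The sizes of the members of a patch family add up to at most $np$. The number of such families is at most

$$h^{np}\prod_X\bigl(1+h^{-|X|}\bigr)\le2^{n^2/11}\exp(e^2n^2/144)<2^{n^2/5}.$$

By Lemma 4, some graph requires more than $hn/50$ mistakes.

If $h<6$, take a star with $n-1$ leaves. With $E$ mistakes, at least $n-1-2E$ leaves are in no mistake. They share distinct labels with the center. Hence $E\ge(n-1-p)/2\ge hn/50$.

For the upper bound we may assume $p\ge2$. We use Lupanov's grouping by neighborhood patterns [12,14]. Let $j=\lceil n/(p-1)\rceil\le5n/(2p)$. Split $V$ into ordered groups of size $j2^j$, the last possibly smaller, and give each group a label. Split each group into at most $2^j$ blocks of size at most $j$.

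For each group $K$, each later group $K'$, each block $Q$ of $K$, and each non-empty $T\subseteq Q$, create a label. Give it to $T$ and to the vertices of $K'$ whose set of neighbors in $Q$ is exactly $T$. All mistakes lie inside groups, so there are at most $nj2^j\le n2^{5n/p}$ of them. A vertex receives at most $2^j$ labels for each group other than its own, and so at most $1+n/j\le p$ labels in all. □

## 6 The Jaccard coefficient

With the Jaccard coefficient the obstacle is different. Similarities can force one label set to be larger than another by a constant factor, and these factors multiply along a chain.

**Lemma 5** *If non-empty sets satisfy $J(X,Z)\ge0.48$, $J(Y,Z)\ge0.48$ and $J(X,Y)\le0.02$, then $|X|\le0.72|Z|$.*

*Proof* The first assumption gives $|X\cap Z|\ge\frac{0.48}{1.48}(|X|+|Z|)\ge0.32(|X|+|Z|)$, and the second gives the same for $Y$. The third gives $|X\cap Y|\le0.02(|X|+|Y|)$. Therefore

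$$|Z|\ge|X\cap Z|+|Y\cap Z|-|X\cap Y|\ge0.3(|X|+|Y|)+0.64|Z|.$$

Thus $|X|+|Y|\le1.2|Z|$. Finally, $|Y|\ge0.48|Z|$. □

**Theorem 5** *For $n\ge21$ and $2\le k\le2^{n/7}$, both $\Lambda_J(n,k)$ and $\Delta_J(n,k)$ are $\Theta(n^2/\log^2k)$, with absolute implicit constants.*

*Proof* It suffices to bound $\Lambda_J$ from below and $\Delta_J$ from above.

*Lower bound.* Let $m=\lfloor3\log k\rfloor+1$, so that $2m+1\le n$. Consider the $2m+1$ sets

$$A_i=\{1,\dots,2^i\}\quad(0\le i\le m),\qquad B_i=A_{i+1}\setminus A_i\quad(0\le i<m).$$

Assign each set to $c=\lfloor n/(2m+1)\rfloor$ designated objects, and assign $A_0$ to any remaining objects. Let $s$ be the Jaccard coefficient of the assigned sets. Then $\mathrm{opt}(s)=0$.

Take a labeling with at most $k$ labels per object, and choose one designated object for each set. Suppose that all errors among the chosen objects are at most $0.02$. Lemma 5 then applies to the label sets representing $A_i,B_i,A_{i+1}$, for every $i<m$. The object representing $A_m$ has at least $0.72^{-m}>2^{m/3}>k$ labels, a contradiction.

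So every choice has total error above $0.02$. A uniformly random choice contains any given pair with probability at most $1/c^2$. The cost is therefore at least $c^2/50=\Omega(n^2/\log^2k)$.

*Upper bound.* We may assume $k\ge32$. Put $w=\lfloor(\log k)/5\rfloor$, and let $v\mapsto S_v$ be any labeling. We construct a labeling with $k$ labels whose Jaccard coefficients differ from those of the sets $S_v$ by $O(n^2/w^2)$ in total. By the triangle inequality, this is enough.

The *scale* of $v$ is $\lfloor\log|S_v|\rfloor$. Let $n_i$ be the number of objects of scale $i$. For each integer $z$ put $\mu_z=\sum_in_i2^{-|i-z|}$, so that $\sum_z\mu_z=3n$. Sets of scales $i<j$ have Jaccard coefficient at most $2^{1+i-j}$. A cut between scales $z$ and $z+1$ thus separates pairs of total similarity at most

$$2\Bigl(\sum_{i\le z}n_i2^{i-z}\Bigr)\Bigl(\sum_{j>z}n_j2^{z-j}\Bigr)\le\frac{\mu_z^2}2.$$

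Split the integers into intervals of $w$ consecutive values, and in each interval cut at a $z$ with the smallest $\mu_z$. The chosen values $\mu_z$ add up to at most $3n/w$. The separated pairs therefore have total similarity at most $9n^2/(2w^2)$. The cuts divide the objects into *windows*, and within a window the set sizes differ by a factor of at most $4^w$.

Consider a non-empty window whose smallest set has size $a$. For each original label, create a Poisson number of tokens with mean $w^4/a$. Do this independently for all labels and windows. Let $T_v$ consist of the tokens created in the window of $v$ for the labels in $S_v$. Map all tokens independently and uniformly to $\{1,\dots,k\}$. Let $\ell(v)$ be the image of $T_v$, or $\{1\}$ if $T_v$ is empty.

Fix a pair $u,v$. The size $N=|T_u\cup T_v|$ is Poisson with mean $\lambda\in[w^4,2w^44^w]$. We have $J(\ell(u),\ell(v))=J(T_u,T_v)$ unless one of the token sets is empty or two of the $N$ tokens have the same image. Since $k\ge32^w$, this exception has probability at most

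$$2e^{-w^4}+\lambda^2/(2k)=O(w^{-2}).$$

If $u$ and $v$ are in different windows, their token sets are disjoint, and the resulting errors have been bounded above. If they are in the same window then, given $N\ge1$, the size $|T_u\cap T_v|$ is binomial with parameters $N$ and $J(S_u,S_v)$. The expected value of $|J(T_u,T_v)-J(S_u,S_v)|$ is then at most $1/\sqrt N$. By Chebyshev's inequality, $N<\lambda/2$ with probability at most $4/\lambda$. The expected error of the pair is thus $O(w^{-2})$.

Summing over all pairs, the expected total error is $O(n^2/w^2)$, and some outcome attains this bound. □

Theorems 1, 3 and 5 let us compare the two measures. For a small fixed $\delta>0$ and large $n$, keeping the price below $\delta n^2$ takes $\Theta(n/\delta)$ labels for set intersection. For the Jaccard coefficient it takes $2^{\Theta(1/\sqrt\delta)}$ labels, independently of $n$.

## 7 Related work

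### 7.1 Overlapping correlation clustering

The objective, the two set functions and the two constraints are from Bonchi et al. [6], and Lemma 1 rests on the argument of their Proposition 1. They also suggest viewing the problem as dimensionality reduction into a set system, which is the viewpoint of Sect. 6. Li et al. [13] relate the set-intersection variant to clique covers, and use extremal bounds for exact covers to guide the choice of the number of labels. We know of no earlier determination of the worst-case error as a function of this number.

### 7.2 Clique covers and edit distance

Erdős, Goodman and Pósa [8] proved that $\lfloor n^2/4\rfloor$ cliques cover the edges of any graph, with equality for the balanced complete bipartite graph. The last paragraph of the proof of Theorem 3 uses their example. Balogh et al. [3] give recent extensions, also for exact covers. In this language, Theorem 2 determines the largest edit distance from a graph to the graphs covered by $k$ cliques.

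The classical examples do not give Theorem 2. For $n\le k\le n^2$, the complete bipartite graph needs only $O(n^2/\sqrt k)$ mistakes: split each side into $\lfloor\sqrt k\rfloor$ groups, and use one label for each pair of opposite groups. A binomial random graph of constant density has, with high probability, an exact cover by $O(n^2/\log^2n)$ cliques, as Frieze and Reed [10] showed after work of Bollobás et al. [5]. This is why our instance is multipartite.

Partitioning the vertices and completing parts into cliques is a standard device in the study of edit distance; see Axenovich et al. [1]. There the target property is fixed and distances are of order $n^2$. Here the property changes with $n$, and the distance in Theorem 2 is $o(n^2)$.

### 7.3 Biclique partitions

Erdős and Pyber [9] showed that every graph has a biclique partition with each vertex in $O(n/\log n)$ bicliques. Krapivin et al. [12] found the sharp constant, building on Lupanov [14]. The upper bound in Theorem 4 applies Lupanov's construction to pairs of groups, and our counting arguments follow the same tradition. The additional issue in our setting is that turning a biclique into a cluster creates mistakes on both sides, and different clusters can share these mistakes.

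### 7.4 Compression of sets

Pratap et al. [15] preserve Jaccard coefficients by hashing, with a target dimension that depends on the largest set size. Christiani and Pagh [7] split sets into size classes and reduce each class separately by sampling. Our upper bound in Theorem 5 uses these ideas, together with a choice of cheap cuts in the spirit of Baker [2]. A labeling must handle all size classes at once, and the lower bound measures the loss that this causes.

## 8 Conclusions and future work

For set intersection, reducing the number of labels to $k$ costs $(\frac29+o(1))n^3/k$ in the worst case when $n\ll k\ll n^2/\log n$. In this range, no method has an asymptotically better worst-case guarantee than one that forms its groups without reading the input. We also found the order of the price for the Jaccard coefficient, and the price of the local constraint for set intersection up to constants in the exponent.

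Several questions remain open. We have located the point where the constant falls below $2/9$ only to within a factor of order $\log\log n$, and we do not know the constant beyond it. We have not determined the sharp constant when $k$ is a fixed multiple of $n$, nor the constants in Theorems 4 and 5. It would also be useful to identify properties of real similarity data under which the price is much smaller than in the worst case.

## References

1. Axenovich M, Kézdy A, Martin R (2008) On the editing distance of graphs. J Graph Theory 58(2):123–138
2. Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. J ACM 41(1):153–180
3. Balogh J, He J, Krueger RA, Nguyen T, Wigal MC (2024) Clique covers and decompositions of cliques of graphs. arXiv:2412.05522
4. Bansal N, Blum A, Chawla S (2004) Correlation clustering. Mach Learn 56(1–3):89–113
5. Bollobás B, Erdős P, Spencer J, West DB (1993) Clique coverings of the edges of a random graph. Combinatorica 13(1):1–5
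6. Bonchi F, Gionis A, Ukkonen A (2013) Overlapping correlation clustering. Knowl Inf Syst 35:1–32
7. Christiani T, Pagh R (2017) Set similarity search beyond MinHash. In: Proceedings of the ACM symposium on theory of computing (STOC). arXiv:1612.07710
8. Erdős P, Goodman AW, Pósa L (1966) The representation of a graph by set intersections. Can J Math 18:106–112
9. Erdős P, Pyber L (1997) Covering a graph by complete bipartite graphs. Discrete Math 170:249–251
10. Frieze A, Reed B (1995) Covering the edges of a random graph by cliques. Combinatorica 15(4):489–497
11. Kővári T, Sós VT, Turán P (1954) On a problem of K. Zarankiewicz. Colloq Math 3:50–57
12. Krapivin A, Przybocki B, Sanhueza-Matamala N, Subercaseaux B (2025) Optimal and efficient partite decompositions of hypergraphs. arXiv:2511.11855
13. Li P, Dau H, Puleo G, Milenkovic O (2017) Motif clustering and overlapping clustering for social network analysis. In: Proceedings of the IEEE conference on computer communications (INFOCOM). arXiv:1612.00895
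14. Lupanov OB (1956) On rectifier and switching-and-rectifier schemes. Dokl Akad Nauk SSSR 111:1171–1174
15. Pratap R, Sohony I, Kulkarni R (2017) Efficient compression technique for sparse sets. arXiv:1708.04799
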